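\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\Heff}{H_{\mathrm{eff}}}
\newcommand{\Olog}{\tilde{\mathcal{O}}}
\newcommand{\Vu}{\bar{V}}
\newcommand{\Vl}{\underline{V}}
\newcommand{\Qu}{\bar{Q}}
\newcommand{\Ql}{\underline{Q}}

\title{A Short Proof of Tight Regret Bounds\\ for Reinforcement Learning with Greedy Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Efroni, Merlis, Ghavamzadeh and Mannor showed that EULER-GP, a model-based algorithm that plans only one step ahead, attains the minimax regret $\Olog(\sqrt{HSAT})$ in finite-horizon MDPs, as well as a sharper problem-dependent bound. We give a short proof of their theorem for the same algorithm with the same bonuses. The proof rests on one linear recursion, for a potential that counts the error of the upper value twice and the error of the lower value once. Apart from the maximal inequality for supermartingales, it imports only the empirical Bernstein inequality for i.i.d.\ samples. It also reduces the lower-order term from $S^2AH^2+S^{3/2}AH^{5/2}$ to at most $S^2AH^2$.
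\end{abstract}

\section{Introduction}

In model-based Reinforcement Learning (RL), an agent estimates an unknown Markov Decision Process (MDP) and uses the estimate to choose actions. Most algorithms with optimal regret solve the estimated MDP before every episode \citep{azar2017,zanette2019}. \citet{efroni2019} proved that this is unnecessary. Their algorithm, EULER-GP, updates only the states it visits, and its regret is still minimax optimal up to logarithmic factors.

Their proof is long. It uses more than twenty lemmas, several of them imported from the analysis of EULER \citep{zanette2019}. Full planning has since received cleaner analyses, but greedy updates add two difficulties. First, each backup uses values left over from earlier episodes. Second, the lower value is a running maximum over past policies. It is not guaranteed to lie below the value of the current policy, so the distance between the upper and lower values gives no direct bound on the regret. We therefore ask: \emph{can one recursion handle both difficulties, together with the error of the model?}

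In this work we show that it can. We track the potential $2(\Vu-V^*)+(V^*-\Vl)$, where $\Vu$ and $\Vl$ are the upper and lower values. A suboptimal action helps the upper value by its gap and hurts the lower value by the same amount. With equal weights the gap cancels. With weights two and one, a copy survives, and these copies add up to the regret. The errors in the recursion are charged to a single measure of progress, whose total is bounded on every run.

Our contributions are as follows. We first present the argument for a known model, where it takes a few lines. We then prove the main theorem of \citet{efroni2019}, the regret bound of EULER-GP, at full strength (Theorem~\ref{thm:main}). This includes both problem-dependent bounds, holds jointly over all episodes, and has a smaller lower-order term. Table~\ref{tab} lists what the new proof removes.

\begin{table}[ht]
\centering\small
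\begin{tabular}{lll}
\toprule
 & \citet{efroni2019} & This paper\\
\midrule
Failure events & nine & three\\
Value errors & two bounds on sums of squared errors & one linear recursion\\
Greedy updates & self-normalized bound, used three times & one telescoping sum\\
Visit counts & expected counts and a good set & one harmonic sum\\
Bound by $\G^2/H$ & translation from $V^*$ to $V^{\pi_k}$ & direct computation for $V^*$\\
Lower-order term & $S^2AH^2+S^{3/2}AH^{5/2}$ & $\N SAH^2$\\
\bottomrule
\end{tabular}
\caption{The two analyses of EULER-GP. There are $S$ states and $A$ actions, $H$ is the horizon, $\G$ bounds the total reward of an episode, and $\N\le S$ bounds the number of successors of a state-action pair.}
\label{tab}
\end{table}

\section{Notations and Definitions}

The MDP has $S$ states, $A$ actions and horizon $H$. Action $a$ in state $s$ yields a reward $R(s,a)\in[0,1]$ of mean $r(s,a)$ and a next state drawn from $p(\cdot\mid s,a)$. The largest support size of these transition laws is $\N$, which the agent need not know. The agent plays $K$ episodes from arbitrary initial states, and $T=KH$. At step $t$ of episode $k$ it is in state $s_t^k$ and takes the action $a_t^k$ prescribed by its policy $\pi_k$.

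We write $V_t^\pi$ for the value of a policy from step $t$ and $V_t^*$ for the optimal value. All values vanish at step $H+1$. With $Q_t^*(s,a)=r(s,a)+p(\cdot\mid s,a)^\top V_{t+1}^*$, the Bellman equation reads $V_t^*(s)=\max_aQ_t^*(s,a)$, or $V^*_t=T^*V^*_{t+1}$ in operator form.

The $\sigma$-field $\F_k$ is generated by the first $k$ episodes and $s_1^{k+1}$, and $\E_k$ denotes $\E[\,\cdot\mid\F_{k-1}]$. Ties are broken by a fixed rule, so $\pi_k$ is $\F_{k-1}$-measurable. The \emph{gap} of the action taken is $g_t^k=V_t^*(s_t^k)-Q_t^*(s_t^k,a_t^k)\ge0$. Since $V^*$ telescopes along an episode,
\begin{equation}\label{eq:gaps}
\Regret(m):=\sum_{k=1}^m\bigl(V_1^*(s_1^k)-V_1^{\pi_k}(s_1^k)\bigr)=\sum_{k=1}^m\E_k\sum_{t=1}^Hg_t^k .
\end{equation}

As in \citet{zanette2019}, $\G$ is an almost sure bound on the total reward of an episode under any policy. Set
\[
\sigma_t^2(s,a)=\Var\,R(s,a)+\Var_{s'\sim p(\cdot\mid s,a)}V_{t+1}^*(s'),\qquad
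\mathbb{Q}^*=\max_{s,a,t}\sigma_t^2(s,a),\qquad
\Heff=\min\{\mathbb{Q}^*,\G^2/H\},
\]
and $\sigma_t^k=\sigma_t(s_t^k,a_t^k)$. Finally, $n_k(s,a)$ counts the visits to $(s,a)$ in the first $k$ episodes, $\|V\|_{2,p}=\sqrt{p^\top V^2}$, and $\Olog$ hides constants and logarithmic factors.

\section{Real-Time Dynamic Programming}\label{sec:rtdp}

We begin with the standard Chernoff bound for adapted sequences (see proof in Appendix~\ref{app:chernoff}).

\begin{lemma}[Multiplicative Chernoff Bound]\label{lem:chernoff}
Let $Y_1,Y_2,\ldots\in[0,1]$ be adapted to a filtration, and let $y_i$ be the conditional mean of $Y_i$ given the past. Fix $x>0$ and $\lambda\in(0,1]$. Each of the following holds, with probability at least $1-e^{-x}$, for all $m$ at once:
\[
\text{(i)}\ \ \sum_{i\le m}y_i\le2\sum_{i\le m}Y_i+2x,\qquad\qquad
\text{(ii)}\ \ \sum_{i\le m}Y_i\le(1+\lambda)\sum_{i\le m}y_i+\frac x\lambda .
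\]
\end{lemma}

The rest of this section illustrates the method and is not needed later. Real-Time Dynamic Programming (RTDP; \citealp{barto1995}) knows the model and starts from $\Vu_t^0=H-t+1$. At $s_t^k$ it sets $\Vu_t^k(s_t^k)=(T^*\Vu_{t+1}^{k-1})(s_t^k)$ and plays a maximizing action. Other entries keep their values.

\begin{theorem}[Regret Bound of RTDP]
With probability at least $1-\delta$, RTDP satisfies $\Regret(m)\le2H^2(S+\ln(1/\delta))$ for all $m$.
\end{theorem}

\begin{proof}
The inequalities $\Vu_t\ge T^*\Vu_{t+1}$ hold initially. If they hold after episode $k-1$, then $\Vu_t^{k-1}\ge\Vu_t^k\ge T^*\Vu_{t+1}^{k-1}\ge T^*\Vu_{t+1}^k$. So they always hold, and they imply $\Vu^k\ge V^*$. Thus $X^k=\Vu^k-V^*$ lies in $[0,H]$ and is nonincreasing in $k$. With $\Delta_t^k=X_t^{k-1}(s_t^k)-X_t^k(s_t^k)$, the update reads
\begin{equation}\label{eq:rtdp}
g_t^k+X_t^{k-1}(s_t^k)=p(\cdot\mid s_t^k,a_t^k)^\top X_{t+1}^{k-1}+\Delta_t^k .
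\end{equation}
Summing over $t$ gives $\E_k\sum_tg_t^k\le\E_k\sum_t\Delta_t^k$. Each of the $SH$ entries of $X$ drops by at most $H$ overall. Hence the variables $Y_k=H^{-2}\sum_t\Delta_t^k\in[0,1]$ sum to at most $S$, and Lemma~\ref{lem:chernoff}(i) gives the claim.
\end{proof}

\section{Exploration in Model-based RL: One Recursion Gives Minimax Regret}\label{sec:main}

We now recall EULER-GP and its optimism. We then state an analogue of \eqref{eq:rtdp} for an unknown model and sum it.

\subsection{EULER with Greedy Policies}

Fix $\delta\in(0,1)$ and put
\[
\ell=\ln\frac{36SAT}{\delta}>3,\qquad
\kappa=\tfrac{14}3\ell+\tfrac{10}3H\ell+H\sqrt{2\ell},\qquad\text{so that}\quad 3(H+1)\ell\le\kappa\le9H\ell .
\]
When $k,t,s,a$ are clear, we write $r=r(s,a)$, $p=p(\cdot\mid s,a)$, $Q^*=Q^*_t(s,a)$, and
\[
n=n_{k-1}(s,a),\qquad \epsilon=\sqrt{2\ell/(n\vee1)} .
\]
The $n$ samples of $(s,a)$ give an empirical mean reward $\hat r$ and an empirical transition law $\hat p$. They also give standard deviations $\hat\sigma_R$ of the reward and $\hat\sigma(V)$ of $V(s')$, both taken under the empirical law. If $n=0$, let $\hat r=\hat\sigma_R=0$ and let $\hat p$ be any distribution. Define
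\begin{gather}
w=\|\Vu_{t+1}^{k-1}-\Vl_{t+1}^{k-1}\|_{2,\hat p},\qquad
b(V)=\epsilon\bigl(\hat\sigma_R+\hat\sigma(V)+w\bigr)+\frac{\kappa}{n\vee1},\notag\\
\Qu(s,a)=\hat r+\hat p^\top\Vu_{t+1}^{k-1}+b(\Vu_{t+1}^{k-1}),\qquad
\Ql(s,a)=\hat r+\hat p^\top\Vl_{t+1}^{k-1}-b(\Vl_{t+1}^{k-1}).\label{eq:Q}
\end{gather}
Here $b$ is the total bonus $b^r_k+b^{pv}_k$ of \citet[Appendix~E]{efroni2019}, with their constants and with like terms collected.

\begin{algorithm}[ht]
\caption{EULER-GP \citep{efroni2019}}
\begin{algorithmic}
\STATE Set $\Vu_t^0=H-t+1$ and $\Vl_t^0=0$. An entry that is not updated keeps its value.
\FOR{$k=1,\ldots,K$}
\FOR{$t=1,\ldots,H$}
\STATE Compute \eqref{eq:Q} at $s_t^k$ and play $a_t^k\in\arg\max_a\Qu(s_t^k,a)$.
\STATE $\Vu_t^k(s_t^k)=\min\{\Vu_t^{k-1}(s_t^k),\Qu(s_t^k,a_t^k)\}$
\STATE $\Vl_t^k(s_t^k)=\max\{\Vl_t^{k-1}(s_t^k),\Ql(s_t^k,a_t^k)\}$
\ENDFOR
\STATE Add the episode's samples to the empirical model.
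\ENDFOR
\end{algorithmic}
\end{algorithm}

We need two properties of the empirical model. The first is
\begin{equation}\label{eq:C1}
\bigl|\hat r+\hat p^\top V_{t+1}^*-Q^*\bigr|\le c:=\epsilon\bigl(\hat\sigma_R+\hat\sigma(V_{t+1}^*)\bigr)+\frac{\kappa}{n\vee1}.
\end{equation}
The second concerns $S+1$ functions $Y$ of a sample, namely $(R-r)^2$ and the indicator of each next state. If $n\ge1$, their empirical means should satisfy
\begin{equation}\label{eq:C2}
\hat Y\le(1+1/H)\,\E Y+H\epsilon^2 .
\end{equation}
Let $\Omega_k$ be the event that \eqref{eq:C1} and \eqref{eq:C2} hold for all $s,a,t$ in each of the episodes $1,\ldots,k$. These events decrease with $k$. Also $\Omega_k\in\F_{k-1}$, because the model used in episode $k$ is built before it starts. The next two lemmas are proved in Appendices~\ref{app:failure} and~\ref{app:optimism}.

\begin{lemma}[Failure Events]\label{lem:failure}
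If $K\ge\ell^2$, then $\Pr(\Omega_K)\ge1-\delta/2$.
\end{lemma}

\begin{lemma}[Optimism]\label{lem:optimism}
On $\Omega_k$ we have $0\le\Vl^k\le V^*\le\Vu^k\le H$. Moreover, for all $s,a,t$ in episode $k$,
\begin{align*}
0\le\Qu-Q^*&\le\hat p^\top(\Vu_{t+1}^{k-1}-V_{t+1}^*)+2c+2\epsilon w,\\
0\le Q^*-\Ql&\le\hat p^\top(V_{t+1}^*-\Vl_{t+1}^{k-1})+2c+2\epsilon w .
\end{align*}
\end{lemma}

\subsection{Regret Analysis}

Define the \emph{potential} and its drop at the visited state by
\[
X_t^k=2(\Vu_t^k-V_t^*)+(V_t^*-\Vl_t^k),\qquad \Delta_t^k=X_t^{k-1}(s_t^k)-X_t^k(s_t^k).
\]
The updates are monotone, so $0\le X^k\le X^{k-1}\le2H$ on $\Omega_k$. The weights are chosen so that, at the pair $(s_t^k,a_t^k)$,
\begin{equation}\label{eq:weights}
g_t^k+X_t^k(s_t^k)=2\Vu_t^k(s_t^k)-\Vl_t^k(s_t^k)-Q^*\le2(\Qu-Q^*)+(Q^*-\Ql).
\end{equation}
A step is useful if it lowers the potential or samples a rarely visited pair. We measure both effects by its \emph{progress}
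\[
z_t^k=\frac{\Delta_t^k}{H^2}+\frac1{n_{k-1}(s_t^k,a_t^k)+H}.
\]
Inserting Lemma~\ref{lem:optimism} into \eqref{eq:weights}, and using \eqref{eq:C2} to pass from $\hat p$ to $p$, gives the analogue of \eqref{eq:rtdp} (see proof in Appendix~\ref{app:step}).

\begin{lemma}[Potential Update]\label{lem:step}
Let $\rho=(1+1/H)^2$. On $\Omega_k$, for every $t$,
\[
g_t^k+X_t^{k-1}(s_t^k)\le\rho\,p(\cdot\mid s_t^k,a_t^k)^\top X_{t+1}^{k-1}+24\,\sigma_t^k\sqrt{\ell z_t^k}+220\,\N H^2\ell\,z_t^k .
\]
\end{lemma}

To sum this inequality we need to know the total progress and the total variance. Both bounds are elementary and use no concentration (see proofs in Appendix~\ref{app:general}).

\begin{lemma}[Total Progress]\label{lem:progress}
Let $Z_k=\mathbf 1\{\Omega_k\}\sum_tz_t^k$. On every run, $0\le Z_k\le3$ and $\sum_{k\le K}Z_k\le SA\ell$.
\end{lemma}

\begin{lemma}[Total Variance]\label{lem:variance}
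For every $k$, $\ \E_k\sum_t(\sigma_t^k)^2\le3H\Heff$.
\end{lemma}

\begin{theorem}[Regret Bound of EULER-GP]\label{thm:main}
There is an absolute constant $C$ such that, with probability at least $1-\delta$, EULER-GP satisfies, for all $m\le K$,
\[
\Regret(m)\le C\Bigl(\ell\sqrt{\Heff\,SA\,mH}+\ell^2\N SAH^2\Bigr).
\]
In particular, $\Regret(K)=\Olog(\sqrt{\Heff SAT}+S^2AH^2)$. Taking $\G=H$ gives $\Olog(\sqrt{HSAT}+S^2AH^2)$.
\end{theorem}

\begin{proof}
If $K<\ell^2$, the regret is at most $H\ell^2$, so assume $K\ge\ell^2$. Let $\mu_k=\E_kZ_k$. Apply Lemma~\ref{lem:chernoff}(i) to $Z_k/3$ with $x=\ell$, and use Lemma~\ref{lem:progress}. With probability at least $1-\delta/2$,
\begin{equation}\label{eq:mu}
\sum_{k\le K}\mu_k\le2SA\ell+6\ell\le8SA\ell .
\end{equation}
By Lemma~\ref{lem:failure}, $\Omega_K$ and \eqref{eq:mu} hold together with probability at least $1-\delta$.

Since $\Omega_k\in\F_{k-1}$, we may apply $\E_k$ to Lemma~\ref{lem:step} on $\Omega_k$. Multiply by $\rho^{t-1}\in[1,e^2]$ and sum over $t$. The potentials telescope and leave $X_1^{k-1}(s_1^k)\ge0$ on the left, which we drop. By Cauchy--Schwarz and Lemma~\ref{lem:variance}, on $\Omega_k$,
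\[
\E_k\sum_tg_t^k\le24e^2\sqrt{3H\Heff\,\ell\,\mu_k}+220e^2\N H^2\ell\,\mu_k .
\]
Now sum over $k\le m$, using \eqref{eq:gaps}, \eqref{eq:mu} and $\sum_{k\le m}\sqrt{\mu_k}\le\sqrt{8mSA\ell}$.
\end{proof}

The theorem of \citet[Section~4.2]{efroni2019} has the same leading term and the lower-order term $\sqrt S\,SAH^2(\sqrt S+\sqrt H)$. It follows because $\N\le S$.

\section{Related Work}

\textbf{Greedy policies in model-based RL}: RTDP is due to \citet{barto1995}. EULER-GP and its regret bound are due to \citet{efroni2019}, as is the idea of paying for greedy updates with the total decrease of the values. Theirs is the only earlier proof of this bound that we know. We have not seen the weighted potential in \eqref{eq:weights} or the combined progress variable elsewhere. The other ingredients are known and are credited below.

\textbf{Regret bounds for RL}: The recursion with a factor $1+1/H$ comes from \citet{azar2017}. The bonuses and the optimism argument in Lemma~\ref{lem:optimism} come from \citet{zanette2019}. The analyses closest to ours are those of \citet{dann2019} and \citet{cohen2021}, who run such a recursion on the difference of upper and lower values. They use full planning, under which this difference bounds the regret of the current policy. Writing regret as a sum of gaps is the performance difference identity \citep{kakade2002}, and gaps drive the analyses of \citet{simchowitz2019} and \citet{yang2021}.

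\textbf{Simpler bonuses}: \citet{zhang2021} and \citet{lee2025} avoid lower values by changing the bonus, and obtain the smaller lower-order term $S^2AH$. \citet{zamir2026} remove the logarithms from the leading term of the expected regret for time-dependent dynamics. These results concern other algorithms, all with full planning, and do not imply Theorem~\ref{thm:main}. We take from \citet{zhang2021} and \citet{lee2025} the device of summing variances by telescoping squares. The latter also stress the benefit of summing variances in expectation and inverse counts along the realized path.

\textbf{Concentration}: Bounds of the type in Lemma~\ref{lem:chernoff} go back to \citet{freedman1973}, and \citet{dann2017} apply part (i) to visit counts. We use the empirical Bernstein inequality in the form given by \citet{audibert2009}.

\section{Conclusions and Future Work}

The regret bound of EULER-GP follows from a single one-step inequality. Greedy planning enters it through the drop of the potential, and this drop is summed together with the inverse visit counts. It contributes at most $2S$ to the total progress, against $SA(1+\ln T)$ for the counts. This explains why one-step planning does not change the rate.

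We made no attempt to optimize the constants. We leave open whether an equally short argument gives a greedy algorithm the lower-order term $S^2AH$, apart from the $SH^2$ that already appears in the bound for RTDP.

\begin{thebibliography}{99}
\bibitem[Freedman(1973)]{freedman1973}
D.~Freedman. Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. \emph{Annals of Probability}, 1(6):910--925, 1973.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:chernoff}}\label{app:chernoff}

For real $\theta$, convexity gives $e^{\theta Y_i}\le1+(e^\theta-1)Y_i$. Hence $\exp\sum_{i\le m}\bigl(\theta Y_i-(e^\theta-1)y_i\bigr)$ is a nonnegative supermartingale that starts at $1$. By the maximal inequality, it ever exceeds $e^x$ with probability at most $e^{-x}$. For (i), take $\theta=-1$ and use $1-1/e\ge1/2$. For (ii), take $\theta=\lambda$ and use $e^\lambda-1\le\lambda+\lambda^2$. \qed

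\section{Proofs of Section~\ref{sec:main}}

\subsection{Failure Events}\label{app:failure}

\begin{theorem}[Empirical Bernstein Inequality; {\citealp[Theorem~1]{audibert2009}}]\label{thm:eb}
Let $Y_1,\ldots,Y_T$ be i.i.d.\ in $[0,B]$, with $T\ge3$. Let $\hat Y_n=\frac1n\sum_{i\le n}Y_i$ and $\hat v_n=\frac1n\sum_{i\le n}(Y_i-\hat Y_n)^2$. For $x>0$ and $1<\alpha\le3$, with probability at least $1-3\frac{\ln T}{\ln\alpha}e^{-x/\alpha}$,
\[
|\hat Y_n-\E Y_1|\le\sqrt{2\hat v_nx/n}+3Bx/n\qquad\text{for all }n\le T .
\]
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:failure}]
As usual, we may read the outcomes of successive visits to each pair from an i.i.d.\ list drawn in advance. For $n=0$, \eqref{eq:C1} holds because its left side is at most $H\le\kappa$.

For $n\ge1$, use Theorem~\ref{thm:eb} with $x=\ell$ and $\alpha=\ell/(\ell-1)$. Since $\ln\alpha\ge1/\ell$ and $\ln T\le\ell$, its failure probability is at most $9\ell^2e^{-\ell}$. At each pair, apply it to the reward with $B=1$ and to $V_2^*(s'),\ldots,V_H^*(s')$ with $B=H$. As $3(H+1)\ell\le\kappa$, this gives \eqref{eq:C1} throughout, except with probability
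\[
9SAH\ell^2e^{-\ell}=\frac{\ell^2\delta}{4K}\le\frac\delta4 .
\]
Lemma~\ref{lem:chernoff}(ii) with $\lambda=1/H$ and $x=2\ell$ gives \eqref{eq:C2} throughout, except with probability $(S+1)SAe^{-2\ell}\le\delta/4$.
\end{proof}

\subsection{EULER-GP is Optimistic}\label{app:optimism}

\begin{proof}[Proof of Lemma~\ref{lem:optimism}]
The values are correctly ordered at initialization. Suppose that they are after episode $k-1$, and let $V$ be $\Vu_{t+1}^{k-1}$ or $\Vl_{t+1}^{k-1}$. Standard deviation is a seminorm bounded by the $L^2$ norm, so
\[
|\hat\sigma(V)-\hat\sigma(V_{t+1}^*)|\le\|V-V_{t+1}^*\|_{2,\hat p}\le w,\qquad\text{and hence}\qquad c\le b(V)\le c+2\epsilon w .
\]
Let $\xi=\hat r+\hat p^\top V_{t+1}^*-Q^*$. By \eqref{eq:C1}, $b(V)\pm\xi\in[0,2c+2\epsilon w]$. The bounds on $\Qu$ and $\Ql$ now follow from
\begin{align*}
\Qu-Q^*&=\hat p^\top(\Vu_{t+1}^{k-1}-V_{t+1}^*)+b(\Vu_{t+1}^{k-1})+\xi,\\
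Q^*-\Ql&=\hat p^\top(V_{t+1}^*-\Vl_{t+1}^{k-1})+b(\Vl_{t+1}^{k-1})-\xi .
\end{align*}
In particular, $\Ql(s_t^k,a_t^k)\le V_t^*(s_t^k)\le\max_a\Qu(s_t^k,a)=\Qu(s_t^k,a_t^k)$, so the updates preserve the order.
\end{proof}

\subsection{The Potential Update}\label{app:step}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Work at the pair $(s_t^k,a_t^k)$, and write $X=X_{t+1}^{k-1}$ and $\sigma=\sigma_t^k$. The left side of the lemma equals $2\Vu_t^{k-1}(s_t^k)-\Vl_t^{k-1}(s_t^k)-Q^*\le2H$. If $n<H$, then $z_t^k\ge1/(2H)$ and the claim follows. So assume $n\ge H$. By \eqref{eq:weights} and Lemma~\ref{lem:optimism},
\begin{equation}\label{eq:start}
g_t^k+X_t^k(s_t^k)\le\hat p^\top X+6\epsilon w+6c .
\end{equation}
Weighting \eqref{eq:C2} by $f(s')$ and summing over the at most $\N$ successors gives
\begin{equation}\label{eq:transfer}
\hat p^\top f\le(1+1/H)\,p^\top f+\N HB\epsilon^2\qquad\text{for every $f$ with values in }[0,B].
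\end{equation}

\textbf{Bounding the first two terms.} Since $0\le\Vu_{t+1}^{k-1}-\Vl_{t+1}^{k-1}\le\min\{H,X\}$, we have $w^2\le H\hat p^\top X$. Thus $6\epsilon w\le w^2/H^2+9H^2\epsilon^2\le\hat p^\top X/H+9H^2\epsilon^2$. By \eqref{eq:transfer} with $f=X$ and $B=2H$,
\[
\hat p^\top X+6\epsilon w\le(1+1/H)\,\hat p^\top X+9H^2\epsilon^2\le\rho\,p^\top X+13\N H^2\epsilon^2 .
\]

\textbf{Bounding $c$.} An empirical variance is at most the empirical mean squared distance from the true mean. Apply \eqref{eq:C2} to $(R-r)^2$, and \eqref{eq:transfer} to $f=(V_{t+1}^*-p^\top V_{t+1}^*)^2$ with $B=H^2$. This gives
\[
\hat\sigma_R^2+\hat\sigma(V_{t+1}^*)^2\le2\sigma^2+2\N H^3\epsilon^2,\qquad\text{so}\qquad
\hat\sigma_R+\hat\sigma(V_{t+1}^*)\le2\sigma+2\N H^2\epsilon .
\]
As $\kappa/n\le5H\epsilon^2$, we get $c\le2\sigma\epsilon+7\N H^2\epsilon^2$.

Substituting both bounds in \eqref{eq:start} and adding $\Delta_t^k$ to each side yields
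\[
g_t^k+X_t^{k-1}(s_t^k)\le\rho\,p^\top X+12\sigma\epsilon+55\N H^2\epsilon^2+\Delta_t^k .
\]
Since $n\ge H$, we have $\epsilon^2\le4\ell/(n+H)$. The lemma follows from the definition of $z_t^k$.
\end{proof}

\section{General Lemmas}\label{app:general}

\begin{proof}[Proof of Lemma~\ref{lem:progress}]
On $\Omega_k$ we have $0\le\Delta_t^k\le2H$, so $0\le z_t^k\le3/H$ and $0\le Z_k\le3$. For as long as $\Omega_k$ holds, each of the $SH$ entries of the potential decreases within $[0,2H]$. The terms $\Delta_t^k/H^2$ therefore total at most $2S$. If the $i$-th visit to $(s,a)$ occurs in episode $k$, then $n_{k-1}(s,a)+H\ge i$. The remaining terms therefore total at most $SA\sum_{i\le T}1/i\le SA(1+\ln T)$. Finally, $3+\ln T\le\ell$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:variance}]
The sum is at most $H\mathbb{Q}^*$, so it remains to bound its mean by $3\G^2$. If $R_t\ge0$ are the rewards of the episode, the reward variances contribute at most $\E_k\sum_tR_t^2\le\G^2$.

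Let $v_t=V_t^*(s_t^k)$, and let $u_t=p(\cdot\mid s_t^k,a_t^k)^\top V_{t+1}^*$ be the conditional mean of $v_{t+1}$. The Bellman equation gives $0\le u_t\le v_t$. Also $v_t\le\G$, since the policy that follows $\pi_k$ and turns optimal at step $t$ collects at most $\G$. As $v_{H+1}=0$, the transition variances contribute
\[
\E_k\sum_t(v_{t+1}^2-u_t^2)\le\E_k\sum_t(v_t^2-u_t^2)\le2\G\,\E_k\sum_t(v_t-u_t)=2\G v_1\le2\G^2 .\qedhere
\]
\end{proof}

\end{document}
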